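# Exact Worst-Case Approximation Bounds for Sparse Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel ridge regression solution has one coefficient per training point. We determine exactly how much the objective can increase, in the worst case, when only $k$ coefficients may be nonzero. Let $L$ be the largest diagonal value of the kernel divided by the regularization parameter. An earlier bound of Zhang gives a relative error of order $L^2/k$ for large $L$. We prove that for $k\ge 3L+1$, uniform sampling has expected relative error at most $L/(k+1+2\sqrt{k(L+1)})$, and that no way of choosing $k$ training points has a smaller worst case. We also find the minimax value for every smaller $k$, and prove sharp bounds in terms of the effective dimension. Finally, we show that the worst case of greedy selection has the larger order $\min(L^2/k,\,L/\sqrt k)$ for $L\ge1$.

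## 1 Introduction

The posterior mean of a Gaussian process is a kernel expansion over the whole training set. When that set is large, one usually replaces the expansion by a much shorter one. This paper asks how much accuracy must be given up in doing so.

Let $x_1,\dots,x_n$ be feature vectors in a Hilbert space, with $\|x_i\|\le M$, and let $y_1,\dots,y_n$ be real outputs, not all zero. For $\lambda>0$, let $\hat w$ minimize

$$R(w)=\frac1{2n}\sum_{i=1}^n(w^Tx_i-y_i)^2+\frac\lambda2\|w\|^2 .$$

We write

$$\Delta R(w)=R(w)-R(\hat w),\qquad \varepsilon(w)=\frac{\Delta R(w)}{R(\hat w)},\qquad L=\frac{M^2}{\lambda}.$$

A *$k$-term vector* is a linear combination of at most $k$ of the $x_i$. Theorem 5.1 of [Zhang, 2002] concerns the $k$-term vectors $w^k$ produced by a greedy, a random and a partly greedy algorithm. In our notation, it states that all three satisfy

$$E\,\varepsilon(w^k)\le\left[\frac1{\varepsilon(0)}+\frac{k}{(L+1)(L+\varepsilon(0))}\right]^{-1}. \tag{1}$$

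That paper leaves matching lower bounds open. For the same random algorithm we prove

$$E\,\varepsilon(w^k)\le \Phi_k(L):=\frac{L}{k+1+2\sqrt{k(L+1)}}\qquad(k\ge3L+1). \tag{2}$$

There are data sets on which the error of the best $k$-term vector is arbitrarily close to $\Phi_k(L)$. Thus (2) is the exact minimax value for each such $k$ and $L$, and it is attained by choosing the points without looking at the data.

Section 2 reviews earlier results. Sections 3 and 4 give the notation and the algorithms. Section 5 proves (2), a bound for smaller $k$, and a version for leverage scores. Section 6 computes the minimax value for all $k$ and $L$. Section 7 determines the worst-case order of the greedy algorithms. Section 8 compares the methods, and Section 9 lists what remains open. All statements concern the training objective, and no statistical model is assumed.

## 2 Previous work

The proof of (1) averages the progress of a single step, in the manner of [Jones, 1992]. Later work gives better orders of magnitude by two routes.

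The first route is to solve the regression problem on a subsample. Leave-one-out arguments give prediction bounds with factors of the form $(1+L/k)^2$ and no logarithm [Zhang, 2003, Mourtada and Rosasco, 2022].

The second route is to approximate the kernel matrix. Nyström sampling is analyzed in [Bach, 2013, Alaoui and Mahoney, 2015, Rudi et al., 2015, Musco and Musco, 2017], and a spectral guarantee for randomly pivoted Cholesky appears in [Epperly, 2026]. If $d$ is the effective dimension, the spectral guarantee for leverage score sampling gives relative error $\epsilon$ with $O((d/\epsilon)\log(d/\epsilon))$ points. Sketches for the ridge objective itself are studied in [Avron et al., 2017]. The closest result to ours is that of [Kacham and Woodruff, 2020], who select $O(d/\epsilon)$ weighted points deterministically and show that this order is optimal for coresets. The solution of a coreset problem is a sparse vector, so the best $k$-term error is $O(d/k)$. Since $d\le L$, it is also $O(L/k)$.

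The orders $L/k$ and $d/k$ are therefore not new, and orthogonal data show that they cannot be lowered. To our knowledge, the exact minimax values, their attainment by independent sampling, and the tight order for greedy selection have not been obtained before. Precise results for other problems include [Dereziński et al., 2020], on projections defined by sub-Gaussian sketches, and [Epperly and Webber, 2026], on sketched least squares and low-rank approximation.

Several of our tools are borrowed. Section 5 uses the orthogonal decomposition of [Hoeffding, 1948]. Our addition is an inequality between its consecutive levels, which follows from the normal equations. Volume sampling, and the use of equicorrelated vectors as hard instances, come from column subset selection [Deshpande et al., 2006, Guruswami and Sinop, 2012]. Lemma 6.1 is a finite version of a formula in [Belhadji et al., 2020]. Hard instances for forward selection are also familiar; see [Foster et al., 2015].

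## 3 Preliminaries

Everything below depends on the inputs only through their inner products, so it applies to any positive semi-definite kernel. We work in $H=\mathrm{span}\{x_1,\dots,x_n\}$, which we assume to be nonzero. Define

$$C=\frac1n\sum_{i=1}^n x_ix_i^T,\qquad G=C+\lambda I,\qquad d_{\rm eff}=\mathrm{tr}(CG^{-1}).$$

The operator $C$ is positive definite on $H$. With $\|v\|_G^2=v^TGv$, expanding $R$ around its minimizer gives

$$\Delta R(w)=\tfrac12\|w-\hat w\|_G^2 .$$

Minimizing $R$ over a subspace is thus the same as projecting $\hat w$ onto it in the $G$-norm.

The substitution $x_i\to x_i/\sqrt\lambda$, $w\to\sqrt\lambda\,w$, $\lambda\to1$ preserves $R$, $L$ and $d_{\rm eff}$. *From here on we take $\lambda=1$ unless $\lambda$ is displayed.* Then $\|x_i\|^2\le L$ and $G=I+C$. The *worst case for given $L$* is the supremum over all $n$, all such inputs, and all nonzero output vectors.

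Let $\sigma_j>0$ be the eigenvalues of $C$, and let $\hat w_j$ be the coordinates of $\hat w$ in an orthonormal eigenbasis. Put

$$p_j=\frac{1+\sigma_j}{2\sigma_j}\,\hat w_j^2,\qquad F(\sigma,\rho)=\left[\frac1\sigma+\frac{1+\sigma}{\rho}\right]^{-1}.$$

The function $F$ is increasing in $\rho$, and

$$p_jF(\sigma_j,\rho)=\frac12\cdot\frac{(1+\sigma_j)\hat w_j^2}{1+\sigma_j(1+\sigma_j)/\rho}. \tag{3}$$

**Proposition 3.1** *We have $\sum_jp_j=\frac12\hat w^TGC^{-1}\hat w\le R(\hat w)$. Equality holds if the $x_i$ are linearly independent.*

*Proof.* Let $r_i=y_i-\hat w^Tx_i$. Stationarity gives $\hat w=\frac1n\sum_ir_ix_i$. Hence the orthogonal projection of $(r_i)$ onto $\{(v^Tx_i)_i:v\in H\}$ corresponds to $v=C^{-1}\hat w$. It follows that $\frac1n\sum_ir_i^2\ge\hat w^TC^{-1}\hat w$, with equality for independent inputs. Now add $\|\hat w\|^2$ to both sides. □

Consequently, a bound $E\,\Delta R(w)\le\sum_jp_jF(\sigma_j,\rho_j)$ implies $E\,\varepsilon(w)\le\max_jF(\sigma_j,\rho_j)$.

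## 4 Sparse regression algorithms

The first four algorithms are numbered as in [Zhang, 2002]. The iterative ones start at $w^0=0$.

**Algorithm 1** *(Greedy)* At step $k$, minimize $R$ over $\mathrm{span}\{w^{k-1},x_i\}$ and over all indices $i$. Call the minimizer $w^k$.

**Algorithm 2** *(Random)* Draw $k$ indices independently from a distribution $\pi$, which is uniform unless stated otherwise. Let $w^k$ minimize $R$ over the span of the drawn points.

**Algorithm 3** *($\kappa$-greedy)* Proceed as in Algorithm 1, but restrict $i$ at each step to a fresh uniformly random set of $\kappa$ indices. This device is due to [Smola and Bartlett, 2001].

**Algorithm 4** *(Subspace greedy)* At step $k$, minimize $R$ over $\mathrm{span}\{x_{i_1},\dots,x_{i_{k-1}},x_i\}$ and over all $i$. Call the minimizer $w^k$ and the index $i_k$.

**Algorithm 5** *(Volume sampling in the $G$-norm)* If $\dim H\le k$, return $\hat w$, which is then a $k$-term vector. Otherwise draw a set $S$ of $k$ indices with probability proportional to $\det[x_i^TGx_j]_{i,j\in S}$. Let $w^k$ minimize $R$ over the span of these points.

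Uniform sampling costs $O(k^2n)$ operations for $k\le n$. Our upper bounds for it also hold without replacement, because the distinct indices among $k$ independent draws can be completed to a uniformly random $k$-set. Algorithm 5 is expensive, and its role here is to identify the minimax value.

## 5 Approximation bounds for random sampling

Assume that $\pi_i>0$ whenever $x_i\ne0$. Let $X$ equal $x_i/\sqrt{n\pi_i}$ with probability $\pi_i$, so that $EXX^T=C$. Algorithm 2 minimizes $R$ over the span of independent copies $X_1,\dots,X_k$ of $X$.

We treat two assumptions together. Let $D=\delta(C)$ for a positive function $\delta$, and suppose that

$$X^TD^{-1}X\le\beta\quad\text{almost surely}. \tag{4}$$

We will use $D=I$ and $D=G$. Put $c(\sigma)=\sigma/\delta(\sigma)$. Taking expectations in (4) gives $\sum_jc(\sigma_j)\le\beta$. If some $c(\sigma_j)$ equals $\beta$, then $\dim H=1$ and $X\ne0$ almost surely, so the error is zero. We exclude this case and define

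$$T=C(\beta I-CD^{-1})^{-1}.$$

The first lemma says that a random vector orthogonal to $X$ must have a variance commensurate with its mean.

**Lemma 5.1** *Let $v\in H$ be fixed. If $f=f(X)$ satisfies $Ef=0$ and $X^T(v+f)=0$, then $E f^TDf\ge v^TTv$.*

*Proof.* For $a\in H$, let $a_X=a-\beta^{-1}(X^TD^{-1}a)X$. Then $a^Tv=E\,a_X^T(v+f)$. By (4),

$$E\,a_X^TD^{-1}a_X\le a^TD^{-1}a-\beta^{-1}E(X^TD^{-1}a)^2=a^TBa,$$

where $B=D^{-1}-\beta^{-1}D^{-1}CD^{-1}$. Comparing eigenvalues shows that $B^{-1}=D+T$. The Cauchy–Schwarz inequality gives

$$(a^Tv)^2\le (a^TBa)\,(v^TDv+Ef^TDf).$$

Take $a=B^{-1}v$. □

We now apply this inequality at every level of the Hoeffding decomposition of the gradient.

**Lemma 5.2** *Let $\theta_1>0$, $\theta_2,\dots,\theta_k\ge0$ and $\theta_{k+1}=0$. Suppose that for $1\le m\le k$ and every eigenvalue $\sigma$ of $C$,*

$$\frac1{1+\sigma}+\frac{k-m}{m+1}\cdot\frac{\theta_{m+1}\,\sigma}{\beta-c(\sigma)}\ \ge\ \theta_m\,\delta(\sigma). \tag{5}$$

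*Then Algorithm 2 satisfies*

$$E\,\Delta R(w^k)\le\sum_jp_j\,F\!\left(\sigma_j,\frac{\beta-c(\sigma_j)}{k\theta_1}\right).$$

*Proof.* Let $g=G(\hat w-w^k)$. The normal equations say that $X_j^Tg=0$ for $j=1,\dots,k$. In particular $g^Tw^k=0$, so

$$2\Delta R(w^k)=2g^T\hat w-g^TG^{-1}g. \tag{6}$$

Let $E_i$ denote averaging over $X_i$. For $A\subseteq\{1,\dots,k\}$, define

$$g_A=\prod_{i\in A}(1-E_i)\prod_{i\notin A}E_i\;g .$$

Then $g=\sum_Ag_A$ and $g_\emptyset=Eg$. The component $g_A$ depends only on the variables indexed by $A$, and has mean zero in each of them. Therefore

$$E\,g^TG^{-1}g=\sum_AE\,g_A^TG^{-1}g_A .$$

Fix $A$ and $j\notin A$. We have

$$g_A+g_{A\cup\{j\}}=\prod_{i\in A}(1-E_i)\prod_{i\notin A\cup\{j\}}E_i\;g .$$

None of the operators on the right acts on $X_j$, so $X_j^T(g_A+g_{A\cup\{j\}})=0$. Conditioning on the variables in $A$ and applying Lemma 5.1, we obtain

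$$E\,g_{A\cup\{j\}}^TDg_{A\cup\{j\}}\ge E\,g_A^TTg_A .$$

Set $a_m=\sum_{|A|=m}E\,g_A^TDg_A$ and $b_m=\sum_{|A|=m}E\,g_A^TTg_A$, with $a_{k+1}=0$. Summing over the pairs $(A,j)$ with $|A|=m$ gives

$$(m+1)\,a_{m+1}\ge(k-m)\,b_m\qquad(0\le m\le k). \tag{7}$$

For $m\ge1$, inequalities (5) and (7) yield

$$\sum_{|A|=m}E\,g_A^TG^{-1}g_A\ \ge\ \theta_ma_m-\frac{k-m}{m+1}\theta_{m+1}b_m\ \ge\ \theta_ma_m-\theta_{m+1}a_{m+1}.$$

The right sides sum to $\theta_1a_1$, which is at least $k\theta_1b_0$ by (7). Adding the term for $A=\emptyset$, we find

$$E\,g^TG^{-1}g\ge g_\emptyset^T(G^{-1}+k\theta_1T)\,g_\emptyset .$$

Insert this in the expectation of (6) and maximize over $g_\emptyset$. The result is

$$2E\,\Delta R(w^k)\le\hat w^T(G^{-1}+k\theta_1T)^{-1}\hat w .$$

By (3), this is the claimed bound. □

For uniform sampling we take $D=I$ and $\beta=L$. The next lemma supplies the multipliers.

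**Lemma 5.3** *Let $\delta\equiv1$, $\beta=L$ and $\Lambda=\min\{3,(k-1)/L\}$. There are nonnegative multipliers satisfying (5) for all $0\le\sigma<L$, with*

$$\theta_1=1-\frac{L}{L+1}\left(\frac{3-\Lambda}{3+\Lambda}\right)^2 .$$

The proof is a scalar calculation, given in Appendix A.

**Theorem 5.1** *Let $\|x_i\|\le M$, $L=M^2/\lambda$ and $k\ge1$. Algorithm 2 with uniform sampling satisfies*

$$E\,\varepsilon(w^k)\le\begin{cases}\dfrac{L}{k+1+2\sqrt{k(L+1)}}&\text{if }k\ge3L+1,\\[3mm]\dfrac{L}{2k+1}&\text{if }k<3L+1.\end{cases}$$

*Proof.* Put $\tau=k\theta_1$. For $0<\sigma<L$,

$$\frac{L}{F(\sigma,(L-\sigma)/\tau)}=1+\tau+\frac{L-\sigma}{\sigma}+\tau(L+1)\frac{\sigma}{L-\sigma}\ \ge\ 1+\tau+2\sqrt{\tau(L+1)}, \tag{8}$$

and equality holds for one value of $\sigma$. Lemmas 5.2 and 5.3 and Proposition 3.1 therefore give

$$E\,\varepsilon(w^k)\le\frac{L}{1+\tau+2\sqrt{\tau(L+1)}} .$$

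If $k\ge3L+1$, then $\tau=k$, which proves the first case.

Otherwise $\Lambda=(k-1)/L$. Let $r=3/(3+\Lambda)\in[\frac12,1]$. Then

$$1-\left(\frac{3-\Lambda}{3+\Lambda}\right)^2=4r(1-r)=\tfrac43r^2\Lambda .$$

Hence $\theta_1\ge4r(1-r)$ and $(L+1)\theta_1=1+\frac43r^2(k-1)$. By Cauchy–Schwarz, $\sqrt{\tau(L+1)}\ge1+(k-1)r$. The denominator above is thus at least

$$3+(k-1)\,[4r(1-r)+2r]\ge2k+1,$$

where we used $4r(1-r)+2r-2=(1-r)(4r-2)\ge0$. □

The same argument gives a bound in the form of (1).

**Corollary 5.1** *For $k\ge3L+1$, uniform sampling satisfies $E\,\varepsilon(w^k)\le[1/\varepsilon(0)+k/L]^{-1}$.*

*Proof.* We have $F(\sigma,(L-\sigma)/k)\le\sigma/(1+k\sigma/L)$. The right side is concave in $\sigma$ and vanishes at zero. Apply Jensen's inequality in Lemma 5.2 with the weights $p_j/R(\hat w)$, placing any remaining weight at zero. The mean of $\sigma$ is $\sum_jp_j\sigma_j/R(\hat w)=\varepsilon(0)$. □

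The factor $(L+1)(L+\varepsilon(0))$ in (1) has thus been replaced by $L$.

When the spectrum decays quickly, $d_{\rm eff}$ is much smaller than $L$. The analogue of $\Phi_k$ for this situation is

$$\Psi_k(d)=\sup_{0<\ell<\min(1,d)}\left[\frac{1-\ell}{\ell}+\frac{k}{(1-\ell)(d-\ell)}\right]^{-1}\le\frac{d}{k+2\sqrt{kd}} .$$

The inequality follows by replacing $d-\ell$ with $d$ and minimizing the bracket.

**Theorem 5.2** *Suppose that $x_i^TG^{-1}x_i\le d\,n\pi_i$ for all $i$. Let $J=1+\lceil2\log_2(1+\|C\|/\lambda)\rceil$. If $k\ge(4d+1)J$, then Algorithm 2 satisfies $E\,\varepsilon(w^k)\le\Psi_k(d)$.*

*Proof.* Take $D=G$, $\beta=d$, and $\theta_m=2^{1-\min(m,J)}$ for $m\le k$. Put $u=1/(1+\sigma)$. After multiplication by $u$, condition (5) follows from

$$u^2+\frac{k-m}{(m+1)d}\,\theta_{m+1}(1-u)\ge\theta_m .$$

For $m\ge J$ this holds because $\theta_m\le(1+\|C\|)^{-2}\le u^2$. For $m<J$ we have $(k-m)/(m+1)\ge4d$ and $\theta_{m+1}=\theta_m/2$. The left side is then at least

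$$u^2+2\theta_m(1-u)\ge\theta_m\,[1+(1-u)^2]\ge\theta_m .$$

Apply Lemma 5.2 and Proposition 3.1, and substitute $\ell=\sigma/(1+\sigma)$. □

For uniform sampling one may take $d=\max_ix_i^TG^{-1}x_i$. For $\pi_i$ proportional to $x_i^TG^{-1}x_i$, one may take $d=d_{\rm eff}$. In both cases, $k\ge\max\{d/\epsilon,(4d+1)J\}$ draws give expected error at most $\epsilon$. A logarithm is needed in the threshold: on $n=d$ orthogonal inputs of equal length, the expected error is $(1-1/d)^k\|C\|/\lambda$.

## 6 The best possible sparse approximation

Let $e_m$ be the $m$-th elementary symmetric polynomial, with $e_0=1$ and $e_m=0$ for $m<0$. For a nonnegative vector $h$, put $Q_k(h)=e_k(h)/e_{k-1}(h)$, taking $Q_k(h)=0$ when $e_k(h)=0$. We will use Newton's inequalities in the weak form $e_{m-1}e_{m+1}\le e_m^2$. The vector $h$ with entry $j$ deleted is written $h_{-j}$.

**Lemma 6.1** *Let $\dim H>k$ and $h_j=\sigma_j(1+\sigma_j)$. Algorithm 5 satisfies*

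$$E\,\Delta R(w^k)=\sum_jp_j\,F(\sigma_j,Q_k(h_{-j})).$$

*Proof.* Put $z_i=G^{1/2}x_i/\sqrt n$ and $v=G^{1/2}\hat w$. The operator $W=\sum_iz_iz_i^T$ has eigenvalues $h_j$. Let $\gamma_S$ be the Gram determinant of $(z_i)_{i\in S}$, and let $Z_S$ be the span of these vectors. The Cauchy–Binet formula gives $\sum_{|S|=k}\gamma_S=e_k(h)$.

Adjoining $v$ to a family multiplies its Gram determinant by the squared distance from $v$ to its span. Applying $e_{k+1}$ to eigenvalues, we therefore have

$$\sum_{|S|=k}\gamma_S\,\mathrm{dist}(v,Z_S)^2=e_{k+1}(W+vv^T)-e_{k+1}(W)=\sum_jv_j^2\,e_k(h_{-j}).$$

The last equality comes from expanding the principal minors in the eigenbasis of $C$. Divide by $e_k(h)=e_k(h_{-j})+h_je_{k-1}(h_{-j})$ and use (3). □

This average is also a lower bound on any data set for which all subsets are equally good.

**Lemma 6.2** *Let $\sigma,b>0$ and let $N\ge k$ be an integer. Define*

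$$\rho_N(b)=\frac bk\left(1-\frac{k-1}{N}\right)\left(1+\frac bN\right).$$

*There is a data set with $\|x_i\|^2=\sigma+b$ and $x_i^TG^{-1}x_i=d_{\rm eff}\le\frac{\sigma}{1+\sigma}+b$ for all $i$, on which the best $k$-term vector has relative error $F(\sigma,\rho_N(b))$.*

*Proof.* Take $n=N+1$ and $y_i=1$. Choose the inputs so that the matrix $[x_i^Tx_j/n]$ has eigenvalue $\sigma$ on the all-ones vector and eigenvalue $b/N$ on its orthogonal complement. The operator $C$ has the same eigenvalues.

The Gram matrix and the outputs are invariant under permutations of the indices. Hence $\|x_i\|^2=\mathrm{tr}\,C$ and $x_i^TG^{-1}x_i=\mathrm{tr}(CG^{-1})$, which gives the stated bounds. For the same reason, every set of $k$ indices gives the same error, and this error must equal the average in Lemma 6.1.

The vector $\hat w$ is proportional to $\sum_ix_i$, an eigenvector of $C$ with eigenvalue $\sigma$. Take this direction as the first basis vector. The inputs are independent, so Proposition 3.1 gives $p_1=R(\hat w)$. Finally,

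$$Q_k(h_{-1})=\frac{N-k+1}{k}\cdot\frac bN\left(1+\frac bN\right)=\rho_N(b).\qquad□$$

The next lemma shows that these spectra are extremal. Its proof is in Appendix B.

**Lemma 6.3** *Let $s_1,\dots,s_t>0$ with $t\ge k$, and let $h_i=s_i(1+s_i)$.*

*(a) If $\sum_is_i\le b$, then $Q_k(h)\le\max_{k\le N\le t}\rho_N(b)$.*

*(b) If $\sum_is_i/(1+s_i)\le b$ and $k\ge2b+1$, then $Q_k(h)\le b/k$.*

**Theorem 6.1** *For every $k\ge1$ and $L>0$, the worst-case relative error of the best $k$-term vector equals*

$$V_k(L)=\sup_{\substack{N\ge k\text{ an integer}\\0<\sigma<L}}\left[\frac1\sigma+\frac{kN^2(1+\sigma)}{(N-k+1)(L-\sigma)(N+L-\sigma)}\right]^{-1}.$$

*Algorithm 5 attains this value in expectation. Moreover, $V_k(L)\ge\max\{\Phi_k(L),L/(4k)\}$, and $V_k(L)=\Phi_k(L)$ whenever $k\ge L+1$.*

*Proof.* The expression under the supremum is $F(\sigma,\rho_N(L-\sigma))$, so Lemma 6.2 gives the lower bound.

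For the upper bound we may assume $\dim H>k$. Since $\mathrm{tr}\,C\le L$, the eigenvalues other than $\sigma_j$ sum to at most $L-\sigma_j$. Lemma 6.3(a) gives $F(\sigma_j,Q_k(h_{-j}))\le V_k(L)$. Lemma 6.1 and Proposition 3.1 then show that Algorithm 5 has expected error at most $V_k(L)$.

As $N\to\infty$, we have $\rho_N(b)\to b/k$. The equality case of (8), with $\tau=k$, gives $V_k(L)\ge\Phi_k(L)$. If $k\ge L+1$, then $\rho_N(b)\le b/k$ for all $b\le L$, and (8) gives the reverse inequality. Finally, $N=2k-1$ and $\sigma=L/(2k)$ give the value $L/(4k)$. □

Comparing this with Theorem 5.1 gives our main conclusion.

**Corollary 6.1** *For $k\ge3L+1$, uniform sampling is exactly minimax among all methods that return a $k$-term vector, and the minimax error is $\Phi_k(L)$. For every smaller $k$, its worst-case expected error is less than twice the minimax error.*

There is a parallel statement for the effective dimension, with no restriction on the input norms.

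**Theorem 6.2** *Let $d>0$ and $k\ge2d+1$. Over data sets with $d_{\rm eff}\le d$, the worst-case relative error of the best $k$-term vector equals $\Psi_k(d)$, and Algorithm 5 attains it in expectation. The value is the same over data sets with $\max_ix_i^TG^{-1}x_i\le d$.*

*Proof.* Again assume $\dim H>k$. With $\ell_j=\sigma_j/(1+\sigma_j)$, Lemma 6.3(b) gives $Q_k(h_{-j})\le(d-\ell_j)/k$. The upper bound follows from Lemma 6.1 and Proposition 3.1. For the lower bound, use Lemma 6.2 with $\sigma=\ell/(1-\ell)$ and $b=d-\ell$, and let $N\to\infty$. □

In particular, the bound for independent sampling in Theorem 5.2 is also a minimax value.

## 7 Performance bounds for greedy algorithms

Bound (1) treats random and greedy selection alike. We now show that their worst cases differ. The upper bound below refines the averaging argument of [Zhang, 2002], and improves its order when $k$ is much smaller than $L^2$.

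**Theorem 7.1** *Let $k\ge1$, $L>0$ and $q=L(L+1)/k$. Algorithms 1, 3 and 4 satisfy*

$$E\,\varepsilon(w^k)\le\min\{q,\sqrt{q/2}\}.$$

*There is a data set with $\|x_i\|^2\le\lambda L$ on which Algorithms 1 and 4 have $\varepsilon(w^k)\ge\frac1{80}\min\{q,\sqrt q\}$, however ties are broken. For Algorithm 3 with $\kappa\ge4\ln(2k)$, the same holds in expectation with constant $\frac1{160}$.*

*Proof.* We begin with the upper bound. Let $w$ be an iterate and $r=\hat w-w$. Since $w$ is a $G$-projection of $\hat w$, we have $\|r\|_G^2=r^TG\hat w$.

Adding the best multiple of $x_i$ to $w$ reduces $\|r\|_G^2$ by at least $(r^TGx_i)^2/(L(L+1))$, because $\|x_i\|_G^2\le L(L+1)$. In expectation, each algorithm does at least as well as this update with a uniformly random $i$. Its expected reduction is therefore at least

$$\frac{r^TGCGr}{L(L+1)}=\frac{r^TCGr+r^TC^2Gr}{L(L+1)} .$$

By Cauchy–Schwarz and Proposition 3.1,

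$$\|r\|_G^4\le2R(\hat w)\;r^TCGr,\qquad(r^TCGr)^2\le\|r\|_G^2\;r^TC^2Gr .$$

Thus $r^TGCGr\ge2R(\hat w)[\varepsilon(w)^2+\varepsilon(w)^3]$. With $\bar\varepsilon_t=E\,\varepsilon(w^t)$, Jensen's inequality gives

$$\bar\varepsilon_{t+1}\le\bar\varepsilon_t-\frac{\bar\varepsilon_t^2+\bar\varepsilon_t^3}{L(L+1)} .$$

As long as these numbers are positive, convexity shows that each step increases $1/\bar\varepsilon_t$ by at least $1/(L(L+1))$, and increases $1/\bar\varepsilon_t^2$ by at least $2/(L(L+1))$. This proves the upper bound.

For the lower bound, let $s>0$ solve $s(1+s)=q/32$. Then $s\le L/4$, and

$$s\ge\frac{q}{32+6\sqrt q}\ge\frac{\min\{q,\sqrt q\}}{38}.$$

Take orthonormal vectors $u,f_1,\dots,f_{2k}$ and put $f=(2k)^{-1/2}\sum_jf_j$. For small $\eta>0$, set $\mu=1+s+\eta^2/(4k)$, and let $\zeta>0$ solve $\zeta^2(1+\zeta^2/(4k))=\eta^2\mu$. Let $B$ be the symmetric operator with eigenvalue $0$ on $u$, eigenvalue $\eta$ on $f$, and eigenvalue $\zeta$ on the remaining directions. The $4k$ data points are:

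- $k$ copies of each of $x_\pm=\sqrt{L/2}\,u\pm\sqrt{2s}\,f$, with outputs $\pm1$;
- the points $z_j=Bf_j$ for $1\le j\le2k$, with output $0$.

For small $\eta$, all squared norms are at most $L$. We have

$$G=I+\tfrac L4uu^T+sff^T+\tfrac1{4k}B^2 .$$

By the choice of $\zeta$, the $z_j$ are $G$-orthogonal and have equal $G$-norms. Direct calculation gives

$$\hat w=\frac{\sqrt{s/2}}{\mu}f,\qquad\Delta R(0)=\frac{s}{4\mu},\qquad R(0)=\frac14,\qquad\varepsilon(0)=\frac{s}{1+\eta^2/(4k)} .$$

In particular, $\hat w=\alpha\sum_jz_j$ for some $\alpha$.

Suppose that the points selected so far are $(z_j)_{j\in A}$, with $|A|<k$, and that the iterate is $\alpha\sum_{j\in A}z_j$. Selecting one of these points again gains nothing. Selecting a new $z_j$ reduces $R$ by exactly $\Delta R(0)/(2k)$, and in all three algorithms it produces an iterate of the same form.

Now consider selecting $x_\pm$. The residual $r$ is $G$-orthogonal to $u$ and to the selected points. The squared $G$-distance from $x_\pm$ to the span of those points is at least $(L/2)(1+L/4)$. Even with all coefficients refitted, the reduction in $R$ is thus at most

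$$\frac{(r^TGx_\pm)^2}{L(1+L/4)}\le\frac{2\Delta R(0)\cdot2s\mu}{L(1+L/4)}=\frac{\mu}{1+s}\cdot\frac{L+1}{L+4}\cdot\frac{\Delta R(0)}{2k}.$$

For small $\eta$ this is strictly less than $\Delta R(0)/(2k)$. Algorithms 1 and 4 therefore select $k$ distinct points $z_j$ and finish with error $\varepsilon(0)/2$. For small $\eta$, this is at least $\min\{q,\sqrt q\}/80$.

For Algorithm 3, replicate the whole data set if necessary so that $n\ge\kappa$. This leaves $R$ unchanged. At each of the first $k$ steps, unused points $z_j$ make up more than a quarter of the data. The candidate set misses all of them with probability at most $e^{-\kappa/4}\le1/(2k)$. With probability at least one half, the algorithm therefore follows the path just described. □

## 8 Relationship among different methods

For $L\ge1$, the worst-case error of full greedy selection exceeds that of uniform sampling by a factor of order $\min(L,\sqrt k)$. The gap is not explained by the full refitting in Algorithm 2, since Algorithm 4 refits as well. In the example of Section 7, the points $x_+$ and $x_-$ together represent $\hat w$ exactly, but neither is attractive alone. This is a worst-case statement, and it is compatible with the advantage of greedy selection observed in the experiments of [Zhang, 2002].

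Some threshold proportional to $L$ is necessary in Corollary 6.1. On $k+1$ orthogonal inputs of squared length $L$, uniform sampling has expected error

$$\frac{L}{k+1}\left(\frac{k}{k+1}\right)^k\sim\frac{L}{ek}.$$

For large $L$ this exceeds $\Phi_k(L)$ when $k/L$ is a constant below $4/(e-1)^2\approx1.35$. Volume sampling already attains $\Phi_k(L)$ at $k\ge L+1$. There is thus a range of $k$ in which looking at the data strictly improves the worst case.

The upper bounds for Algorithms 2 and 5 extend to other losses. Replace the squared losses by nonnegative convex functions $\phi_i(w^Tx_i)$ with 1-Lipschitz derivatives. Then $\Delta R(w)\le\frac12\|w-\hat w\|_G^2$. The inequality of Proposition 3.1 still holds, with $r_i=-\phi_i'(\hat w^Tx_i)$, because $(\phi_i')^2\le2\phi_i$. The proofs of Lemmas 5.2 and 6.1 bound half the squared $G$-distance from an arbitrary vector $\hat w$ to the sampled span. The same relative error bounds follow.

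For the squared loss, $\Delta R$ also has a Bayesian meaning. Up to normalization, it is the part of the Kullback–Leibler divergence of a sparse variational Gaussian process that depends on the outputs [Wild et al., 2021, Xun, 2026]. Our results bound this part only.

## 9 Summary

We have computed the worst-case relative error of the best $k$-term approximation to kernel ridge regression for every $k$ and $L$. For $k\ge L+1$ it is $L/(k+1+2\sqrt{k(L+1)})$, and for $k\ge3L+1$ uniform sampling attains it. Corresponding exact results hold for the effective dimension. For full greedy selection, we obtained upper and lower bounds that agree up to an absolute constant, and that are of larger order when $L$ and $k$ are large.

Two gaps remain. For $k<3L+1$, we have determined the worst case of uniform sampling only within a factor of two. For the $\kappa$-greedy algorithm, our matching lower bound requires $\kappa\ge4\ln(2k)$.

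## A Proof of Lemma 5.3

After the substitution $\sigma=L\xi$, condition (5) reads

$$\frac1{1+L\xi}+\frac{k-m}{m+1}\,\theta_{m+1}\frac{\xi}{1-\xi}\ge\theta_m\qquad(0\le\xi<1).$$

The left side increases as $L$ decreases. Multipliers for $L=(k-1)/3$, which have $\theta_1=1$, therefore serve for all smaller $L$. So we may assume $k-1\le3L$.

For $1\le m\le k$, define

$$v_m=\frac{k-m}{L},\qquad s_m=\frac{2v_m}{m+2+v_m},\qquad\theta_m=1-\frac{L}{L+1}(1-s_m)^2 .$$

Since $v_m\le3$, we have $0\le s_m\le1$ and $\theta_m>0$. The value of $\theta_1$ is the one stated.

With $z=L(1+\sigma)/(L-\sigma)$, we have

$$\frac1{1+\sigma}+\frac{Ls_m^2\sigma}{L-\sigma}=1+\frac{L}{L+1}\left[\frac1z-1+s_m^2(z-1)\right]\ge\theta_m,$$

because $1/z+s_m^2z\ge2s_m$. It remains to prove

$$\frac{v_m}{m+1}\,\theta_{m+1}\ge s_m^2 . \tag{9}$$

For $m=k$ both sides vanish. For $m<k$, write

$$v=v_m,\qquad a=m+2-v\ge0,\qquad b=m+2+v,\qquad t=1+1/L\in[1,1+v].$$

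Then $1-s_{m+1}=(a+t)/(b+2-t)$ and $b^2-4v(m+1)=a^2+4v$. Inequality (9) says that $\theta_{m+1}\ge4v(m+1)/b^2$, which is therefore equivalent to

$$\sqrt{a^2+4v}\;\sqrt t\,(b+2-t)\ge b\,(a+t). \tag{10}$$

Fix $m$ and $v$, and let $t$ vary over $[1,1+v]$. The left side of (10) is concave in $t$ and the right side is affine, so it suffices to check the endpoints.

At $t=1+v$, we have $b+2-t=a+t$. Then (10) becomes $(a^2+4v)(1+v)\ge(a+2v)^2$, which is the Cauchy–Schwarz inequality.

At $t=1$, use $(b+1)^2-(a+1)^2=4v(m+3)$. Then (10) becomes $(m+1)/b^2\le(m+3)/(b+1)^2$. This holds because

$$\left(1+\frac1b\right)^2\le\left(\frac{m+3}{m+2}\right)^2\le\frac{m+3}{m+1}.\qquad□$$

## B Proof of Lemma 6.3

*Part (a).* Since $\rho_N$ is increasing, we may assume $\sum_is_i=b$. We maximize $Q_k(h)$ over the closed simplex $s_i\ge0$, $\sum_is_i=b$.

Every $k$-set contains one of the $t-k+1$ smallest entries of $h$, so $Q_k(h)$ is at most the sum of those entries. It follows that $Q_k$ is continuous even at points with fewer than $k$ nonzero entries. Hence the maximum $\rho>0$ is attained. Choose a maximizer with as few nonzero entries as possible.

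Suppose that two positive entries, say $s_1$ and $s_2$, are different. Let $h'=(h_3,\dots,h_t)$ and $c_i=e_{k-i}(h')-\rho\,e_{k-i-1}(h')$. Then

$$e_k(h)-\rho\,e_{k-1}(h)=c_2h_1h_2+c_1(h_1+h_2)+c_0 . \tag{11}$$

The left side is nonpositive on the simplex and zero at the maximizer. If $c_2<0$, Newton's inequalities give $c_1\le0$ and $c_0\le0$, which would make (11) negative. Thus $c_2\ge0$.

Keep $a=s_1+s_2$ and the other entries fixed, and vary $P=s_1s_2$ over $[0,a^2/4]$. We have

$$h_1h_2=P(P+a+1),\qquad h_1+h_2=a^2+a-2P .$$

So (11) is a nonpositive convex function of $P$ that vanishes at an interior point. It is therefore identically zero. This gives $Q_k=\rho$ for all $P>0$, and by continuity also for $P=0$. We have found a maximizer with fewer nonzero entries, a contradiction.

The maximizer thus has $N$ equal positive entries for some $k\le N\le t$, and its value is $\rho_N(b)$.

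*Part (b).* Put $\ell_i=s_i/(1+s_i)$, so that $h_i=\ell_i/(1-\ell_i)^2$. Let $\rho=Q_k(h)$. Let $S$ and $U$ be random index sets of sizes $k-1$ and $k$, each drawn with probability proportional to the product of its $h_i$. Write $h(S)=\sum_{i\in S}h_i$, and similarly for $\ell$.

For any function $\phi$, regrouping the sum by $U=S\cup\{i\}$ gives

$$E\sum_{i\notin S}h_i\,\phi(S,i)=\rho\;E\sum_{i\in U}\phi(U\setminus\{i\},i).$$

Let $a=E\,\ell(U)/k<1$. Take $\phi=1$, $\phi=\ell(S)$ and $\phi=(1-\ell_i)^2$ in turn, using Jensen's inequality in the last case. We obtain

$$E\,h(S^c)=k\rho,\qquad E[h(S^c)\ell(S)]=k\rho\,(k-1)a,\qquad E\,\ell(S^c)\ge k\rho\,(1-a)^2 . \tag{12}$$

Let $\chi_i$ be the indicator of $i\in S$. For $i\ne j$, the covariance of $\chi_i$ and $\chi_j$ is a positive multiple of $e_{k-3}e_{k-1}-e_{k-2}^2$, evaluated on the other entries of $h$. It is therefore nonpositive. Since $\sum_i\chi_i$ is constant and $h_i$ increases with $\ell_i$,

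$$\mathrm{Cov}(h(S),\ell(S))=-\sum_{i<j}\mathrm{Cov}(\chi_i,\chi_j)\,(h_i-h_j)(\ell_i-\ell_j)\ge0 .$$

Hence $E[h(S^c)\ell(S)]\le E\,h(S^c)\;E\,\ell(S)$. The first two identities in (12) now give $E\,\ell(S)\ge(k-1)a\ge2ba$. With the third relation,

$$k\rho\,(1-a)^2\le b-E\,\ell(S)\le b(1-2a)\le b(1-a)^2 .$$

Thus $\rho\le b/k$. □
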